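# The limits of seminorm minimization schemes under noise of unknown color

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many heuristic parameter choices minimize a seminorm of the data. We determine the best convergence exponent such schemes can have uniformly on a Sobolev ball. The singular values decay like a power, and the noise is Gaussian with a power-law color that is only known to lie in an interval. Our lower bound covers all seminorms which, on pure noise, eventually stay above a fixed positive constant, provided that either they are monotone or the propagated noise grows geometrically. For these schemes the optimal exponent is multiplied by an explicit factor smaller than one, and a weighted residual principle attains the resulting rate. We also find how far the bias decay assumption of Bauer and Mathé can be relaxed before this loss sets in.

*Key words and phrases.* Inverse problems, heuristic parameter choice, minimization schemes, lower bounds.

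## 1. Introduction

A regularization method for an ill-posed equation $Ax=y$ turns noisy data $y^\delta$ into a sequence of candidate solutions, one of which has to be selected. If the noise level $\delta$ is unknown, this is commonly done by minimizing some function $f(n)$ of the data. By the Bakushinsky veto [1], such a rule cannot converge for all bounded noise.

Bauer and Mathé [3] give conditions under which minimization nevertheless yields an oracle inequality, and they study two functions $f$. For *quasi-optimality* they obtain the optimal order, but require the bias to decay geometrically at every step. For their *residual principle* they obtain an error bound under noise of unknown color, but not of optimal order. One may hope that a better function $f$ would be optimal without any such condition on the bias. We show that this fails in a wide class of schemes, and we compute the loss.

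Suppose that the noise propagated into the first $k$ singular components is of size $\delta k^a$, where only $0<a_0\le a\le a_1$ is known. On a Sobolev ball of smoothness $s$ the optimal order is $\delta^{s/(s+a)}$. We relax the bias condition by allowing the dyadic blocks of the solution to *grow* by a factor $2^b$ per step. The assumption in [3] corresponds to $b<0$, and $b=\infty$ means no restriction. The critical rate turns out to be

$$\delta^{\theta\kappa},\qquad \kappa:=\frac{s}{s+a},\qquad \theta:=\frac{s+a_0}{s+\beta},\qquad \beta:=\min\{\max\{b,a_0\},a_1\}. \tag{1}$$

The lower bound, Theorem 1, concerns $b>a_0$ and seminorms $f(n)$ which on pure noise eventually exceed a fixed positive constant. If they are monotone in the Fourier coefficients, the worst error over the class is at least of order (1). Without monotonicity the exponent still cannot be improved, as long as the propagated noise grows geometrically in $n$, as it does in [3].

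Theorem 2 shows that one scheme, which uses none of $\delta,a,s,b$, attains (1), with an extra logarithm only if $b\le a_0=a$. So the optimal exponent survives exactly up to $b=a_0$.

Section 2 describes the setting, and Section 3 contains the lower bound. In Section 4 we verify its main assumption, treat fixed solutions and deterministic noise, and compare with earlier work. The matching scheme is analyzed in Section 5, where we also show that the assumption on pure noise cannot be dropped.

## 2. Setting and minimization schemes

### 2.1. The model

We take operator and noise as in [3, Ass. 5.1]. The operator $A$ has singular system $(k^{-\mu},u_k,v_k)$ with $\mu>0$, and $y^\delta=Ax+\delta\xi$ with $\langle\xi,v_k\rangle=k^\tau\zeta_k$. Here $\zeta=(\zeta_k)$ is a sequence of independent standard normal variables. Independent copies of it are denoted by $\zeta',\zeta''$.

We identify $x$ with $(\langle x,u_k\rangle)\in\ell^2$ and pass to the equivalent data $z_k=k^\mu\langle y^\delta,v_k\rangle$. Then

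$$z=x+\delta\eta_a,\qquad \eta_a:=\varphi_a\zeta,\qquad \varphi_a(k):=k^{a-1/2},\qquad a:=\mu+\tau+\tfrac12. \tag{2}$$

Operations and inequalities for sequences are meant coordinatewise. We fix $0<a_0<a_1$, and the *color* $a\in[a_0,a_1]$ is unknown.

We write $e_k$ for the unit sequences and $\mathsf P_J$ for the projection onto the coordinates $k\le J$. The restriction of $z$ to the block $I_m:=\{k:2^m<k\le2^{m+1}\}$, $m\geq1$, is $z^{(m)}$. Throughout, $0<\delta\le1/3$, and constants $c,C>0$ do not depend on $\delta$.

### 2.2. The setting

For $s>0$ let $H^s$ be the space with norm $\|x\|_s^2=\sum k^{2s}x_k^2$, and let $\mathcal M(s)$ be its unit ball. For $b\in\mathbb R$ and $L\ge1$ we put

$$\mathcal M(s,b,L):=\{x\in\mathcal M(s):\ \|x^{(m)}\|\le L\,2^{b(m-n)}\|x^{(n)}\|\ \text{ for all } m>n\ge1\},$$

and $\mathcal M(s,\infty,L):=\mathcal M(s)$. For known $\delta$ and $a$, the minimax order on $\mathcal M(s)$ is $\delta^\kappa$, see [5].

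**Remark 1.** For spectral cut-off at the levels $2^n$, the bias decay assumption [3, Ass. 4.1] requires $w_1\|x-\mathsf P_{2^{n+1}}x\|\le\|x-\mathsf P_{2^n}x\|$ with $w_1>1$. This implies the above block condition with $b=-\log_2w_1<0$ and $L=(1-w_1^{-2})^{-1/2}$.

### 2.3. Parameter choice

By a seminorm we mean a Borel function $p:\mathbb R^{\mathbb N}\to[0,\infty]$ which is subadditive, absolutely homogeneous, and finite on finitely supported sequences. A *minimization scheme* consists of two sequences, both independent of $\delta$ and $a$:

- bounded linear operators $R_n$ on $\ell^2$ for which $S_a(n)^2:=\sum_k\varphi_a(k)^2\|R_ne_k\|^2$ is finite at $a=a_1$;
- seminorms $p_n$ with $p_n(\eta_{a_1})<\infty$ almost surely.

The candidates are the almost surely convergent series $R_nz=\sum z_kR_ne_k$. We let $n_*$ be the smallest minimizer of $f(n):=p_n(z)$, $n\ge1$, and

$$e(x,a,\delta):=\big(\mathbb E\|x-R_{n_*}z\|^2\big)^{1/2}.$$

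If no minimizer exists, the error is counted as infinite.

**Example 1.** Spectral cut-off $R_n=\mathsf P_{2^n}$ is admissible, and so is Tikhonov regularization if $a_1<2\mu$. The quasi-optimality, heuristic discrepancy and Hanke–Raus functionals all have the form

$$p_n(z)^2=\sum_k\Psi_n(k)z_k^2,\qquad\Psi_n\ge0, \tag{3}$$

see [9]. So does the residual principle of [3] without its upper truncation, which makes sense if $\mu>\max\{1/2,a_1\}$.

## 3. Main result

### 3.1. Assumptions

The basic requirement concerns pure noise of the smoothest color.

**Assumption 3.1** (no collapse). There is a constant $c_0>0$ such that $\liminf_{n}p_n(\eta_{a_0})\ge c_0$ almost surely.

We shall see in § 4.1 that the usual schemes have this property whenever they are well defined. In addition we need *one* of the following.

**Assumption 3.2** (monotonicity). If $|z|\le|z'|$, then $p_n(z)\le p_n(z')$ for all $n$.

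**Assumption 3.3** (noise propagation). There are $c>0$ and $w>1$ with $S_a(n)\ge cw^n$ for all $n$.

The first holds for every functional (3). The second follows from [3, Ass. 4.2], and it puts no restriction on the seminorms.

### 3.2. Auxiliary results

We begin with three Gaussian estimates. They are weak forms of known results, see e.g. [10] for small balls, and the rotation argument goes back to Fernique.

**Lemma 3.1.** *Let $p$ be a seminorm, let $h=\sigma\zeta$ for a sequence $\sigma\ge0$, and let $r>0$.*

(i) *If $\sigma\le\tilde\sigma$, then $\mathbb P\{p(h)\ge r\}\le2\,\mathbb P\{p(\tilde\sigma\zeta)\ge r\}$.*

(ii) *For every fixed sequence $z_0$ we have $\mathbb P\{p(z_0+h)\le r\}^2\;\mathbb P\{p(h)\ge1\}\le3r$.*

(iii) *If $G$ is centered Gaussian in $\ell^2$ and $z_0\in\ell^2$, then $\mathbb P\{\|z_0+G\|\le r\}\le2r\,(\mathbb E\|G\|^2)^{-1/2}$.*

*Proof.* (i) Let $g=(\tilde\sigma^2-\sigma^2)^{1/2}\zeta'$. Both $h\pm g$ have the law of $\tilde\sigma\zeta$, and $2p(h)\le p(h+g)+p(h-g)$.

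(ii) Let $h'=\sigma\zeta'$ and $r'=\sqrt2\,r$. Then
$$\mathbb P\{p(z_0+h)\le r\}^2\le\mathbb P\{p(h-h')\le2r\}=\mathbb P\{p(h)\le r'\}.$$
We may assume $r'<1/2$. Let $K$ be the largest integer below $1/r'$, so that $K\ge\max\{2,1/(2r')\}$. For $0\le j<K$ let $(h_j,h_j')$ be the pair $(h,h')$ rotated by the angle $\pi j/K$. Rotation preserves the law of the pair.

For $i\ne j$ we have $h_i=h_j\cos\phi+h_j'\sin\phi$ with $|\sin\phi|\ge2/K>2r'$. Therefore the events $\{p(h_j)\le r',\ p(h_j')\ge1\}$ are disjoint, and
$$\mathbb P\{p(h)\le r'\}\,\mathbb P\{p(h)\ge1\}\le1/K\le3r.$$

(iii) Let $s_i^2$ be the eigenvalues of the covariance of $G$. The probability is at most
$$e^{1/2}\,\mathbb Ee^{-\|z_0+G\|^2/(2r^2)}\le e^{1/2}\prod_i(1+s_i^2/r^2)^{-1/2}\le2r\Big(\sum_i s_i^2\Big)^{-1/2}.\qquad\square$$

The difficult solutions will have two parts. The first imitates noise of color $a_0$ at a level $\Lambda\ge\delta$, which keeps $f(n)$ above a multiple of $\Lambda$ for all large $n$. The second has large norm, but is dominated by a small multiple of $\Lambda\eta_{a_1}$, so that $f(1)$ hardly notices it. The scheme then stops too early.

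For the rest of this section we grant Assumption 3.1. After multiplying all $p_n$ by one constant we have $c_0=3$. Let $b>a_0$, so that $a_0<\beta\le a_1$. Given $\omega\in(0,1]$, choose $\varepsilon\in(0,1)$ with

$$\mathbb P\{2\varepsilon\,p_1(\eta_{a_1})\ge\omega\}\le0.005, \tag{4}$$

and let $\psi:=\min\{\varphi_{a_0},\varepsilon\varphi_\beta\}$. This sequence differs from $\varphi_{a_0}$ in finitely many coordinates, where it is smaller. Hence the law of $\psi\zeta$ has a density with respect to that of $\eta_{a_0}$, bounded by $D:=\prod_k\varphi_{a_0}(k)/\psi(k)$. By Assumption 3.1 there is thus an $n_0\ge1$ with

$$\mathbb P\Big\{\inf_{n>n_0}p_n(\psi\zeta)\ge2\Big\}\ge0.99. \tag{5}$$

We shall work with the noise $\delta\chi\zeta$, where $\chi:=\varphi_a$ if $a>a_0$, and $\chi:=\psi$ if $a=a_0$. With a small constant $r_0>0$ we introduce the scales

$$N:=(r_0/\delta)^{1/(s+a)},\qquad M:=N^\theta,\qquad \Lambda:=\delta N^{a-a_0}=r_0N^{-(s+a_0)}=r_0M^{-(s+\beta)}. \tag{6}$$

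Finally, let $T:=\delta^{-\nu}$, where $\nu\ge0$ is so small that $T^2=o(M^\beta)$ as $\delta\to0$.

We call a sequence $\gamma$ a *test profile of level* $\lambda\in(0,\Lambda]$ if

- (P1) $\gamma/\varphi_\beta$ is nonincreasing;
- (P2) $\varepsilon\Lambda T^{-2}\varphi_\beta\mathbf 1_{k\le M}\le\gamma\le2\Lambda\varphi_{a_0}\mathbf 1_{k\le N}+\Lambda\varphi_\beta\mathbf 1_{k\le M}$;
- (P3) $\sigma:=(\gamma^2+\delta^2\chi^2)^{1/2}\le2\varepsilon\lambda\varphi_{a_1}$.

**Lemma 3.2.** *There are $L_0=L_0(\beta)$ and $r_0,c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, let $\gamma$ be a test profile of level $\lambda$, and put $x=\gamma\zeta'$ and $z=x+\delta\chi\zeta$. Then with probability at least $0.95$,*

$$x\in\mathcal M(s,\beta,L_0),\qquad p_1(z)<\omega\lambda,\qquad \min_{n\le n_0}\|x-R_nz\|\ge c\,\delta^{\theta\kappa+2\nu}. \tag{7}$$

*Proof.* We exclude five events, each of probability at most $0.01$.

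First, (P2) and (6) give $\mathbb E\|x\|_s^2\le C\Lambda^2(N^{2(s+a_0)}+M^{2(s+\beta)})=2Cr_0^2$. For small $r_0$ we thus have $\mathbb P\{\|x\|_s>1\}\le0.01$.

Second, let $U_m:=2^{-\beta m}\|(\varphi_\beta\zeta')^{(m)}\|$. The mean of $U_m^2$ has a positive limit and its variance is $O(2^{-m})$. So $\sup_mU_m/\inf_mU_m$ is almost surely finite, and it is at most some $L_0(\beta)$ with probability $0.99$. By (P1), for $m>n$,
$$\|x^{(m)}\|\le(U_m/U_n)\,2^{\beta(m-n)}\|x^{(n)}\|.$$

Third, $z$ has the law of $\sigma\zeta$. Hence (P3), (4) and Lemma 3.1(i) give $\mathbb P\{p_1(z)\ge\omega\lambda\}\le0.01$.

Fourth, Lemma 3.1(iii) gives $\mathbb P\{\|x\|\le\|\gamma\|/200\}\le0.01$, and by (P2),
$$\|\gamma\|\ge c\Lambda T^{-2}M^\beta\asymp\delta^{\theta\kappa+2\nu}.$$

Fifth, (P3) implies $\mathbb E\|R_nz\|^2\le4\Lambda^2S_{a_1}(n)^2$. Since $\Lambda/\|\gamma\|\le CT^2M^{-\beta}\to0$, for small $\delta$ we have $\max_{n\le n_0}\|R_nz\|\le\|\gamma\|/400$ with probability at least $0.99$. $\square$

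### 3.3. The lower bound

**Theorem 1.** *Consider a minimization scheme which obeys Assumption 3.1. Let $s>0$, $a\in[a_0,a_1]$, $b\in(a_0,\infty]$ and $L\ge L_0(\beta)$.*

(a) *Under Assumption 3.2 there are $c,c'>0$ such that, for all small $\delta$,*
$$\sup_{x\in\mathcal M(s,b,L)}\mathbb P\big\{\|x-R_{n_*}z\|\ge c\,\delta^{\theta\kappa}\big\}\ge c'.$$

(b) *Under Assumption 3.3 the same holds with any exponent $\kappa'>\theta\kappa$ in place of $\theta\kappa$.*

*If $a>a_0$ one may take $c'=0.9$. In particular, $\sup_{x\in\mathcal M(s,b,L)}e(x,a,\delta)$ is at least of order $\delta^{\theta\kappa}$ in case (a) and of order $\delta^{\kappa'}$ in case (b).*

*Proof.* It suffices to find a random $x$, independent of $\zeta$, such that with probability at least $0.9$ it lies in $\mathcal M(s,\beta,L_0)\subset\mathcal M(s,b,L)$ and the error for the data $x+\delta\chi\zeta$ is as large as claimed. Fubini's theorem then provides a fixed $x$. If $a=a_0$, returning to the noise $\delta\eta_{a_0}$ reduces probabilities by at most the factor $D$.

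(a) Take $\omega=1$, $\nu=0$ and
$$\gamma^2:=\Lambda^2\psi^2\mathbf 1_{k\le N}+\varepsilon^2\Lambda^2\varphi_\beta^2\mathbf 1_{k\le M}.$$
Properties (P1) and (P2) are clear. For (P3) with $\lambda=\Lambda$, note that $\psi\le\varepsilon\varphi_\beta\le\varepsilon\varphi_{a_1}$. Also $\delta\chi\le\varepsilon\Lambda\varphi_{a_1}$ for small $\delta$, because $\delta\chi=\Lambda\psi$ if $a=a_0$, and $\delta/\Lambda\to0$ otherwise.

Moreover $\sigma\ge\Lambda\psi$. For $k\le N$ this is due to $\gamma$. For $k>N$ it is due to the noise, since $\delta\varphi_a(k)\ge\Lambda\varphi_{a_0}(k)$ there. As $z$ has the law of $\sigma\zeta$, monotonicity and (5) show that $\inf_{n>n_0}p_n(z)\ge2\Lambda$ with probability at least $0.99$. If (7) holds as well, then $n_*\le n_0$, and the claim follows.

(b) Without monotonicity, the parts of the data might cancel inside $p_n$. We prevent this by drawing their relative size at random.

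Fix a small $\nu>0$ with $\theta\kappa+2\nu\le\kappa'$. If $a>a_0$ we also require $T^2=o(N^{\min\{a,\beta\}-a_0})$. Let $n_1:=\lceil2\log_w(1/\delta)\rceil$. Choose $\omega\in(0,1)$, independent of $\delta$, such that for small $\delta$

$$\frac{n_1}{\log T}\,\log\frac{1+\omega}{1-\omega}\le0.01. \tag{8}$$

This determines $\varepsilon$, $\psi$ and $n_0$. Let $t\in[T,T^2]$ be independent of all Gaussian variables, with $\log t$ uniformly distributed.

*Step 1: the prior.* If $a=a_0$, put
$$\lambda:=\delta,\qquad g:=\psi\zeta,\qquad h:=\varepsilon T^{-2}\mathsf P_M(\varphi_\beta\zeta'),\qquad x:=\delta th.$$
If $a>a_0$, put $J:=(T^2/\varepsilon)^{1/(\beta-a_0)}$ and
$$\tilde\gamma^2:=\Lambda^2\min\{\varphi_{a_0},\varepsilon T^{-2}\varphi_\beta\}^2\,\mathbf 1_{k\le N}+(\varepsilon\Lambda T^{-2}\varphi_\beta)^2\,\mathbf 1_{k\le M},$$
and let
$$\lambda:=\Lambda/t,\qquad g:=\mathsf P_J(\psi\zeta'),\qquad h:=(\tilde\gamma\zeta''+\delta\eta_a)/\Lambda,\qquad x:=\lambda g+\tilde\gamma\zeta''.$$
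In both cases $g,h,t$ are independent and

$$z=\lambda(g+th). \tag{9}$$

Given $t$, the coordinates of $x$ are independent centered Gaussians, and their standard deviations form a test profile of level $\lambda$. This is immediate for $a=a_0$. For $a>a_0$, each of the three summands of the variance obeys (P1), and (P2) holds because $J\le N$ for small $\delta$. Each of these summands, and also $\delta^2\varphi_a^2$, is at most $(\varepsilon\lambda\varphi_{a_1})^2$, which gives (P3). Thus (7) holds with probability at least $0.95$.

*Step 2: the indices $n_0<n\le n_1$.* We claim that, with probability at least $0.96$,

$$p_n(g+th)>\omega\qquad\text{for all } n_0<n\le n_1. \tag{10}$$

If $a>a_0$, let $g':=\psi\zeta'-g$ and call $n$ *exceptional* if $\mathbb P\{p_n(g')\ge1\}>0.01/n_1$. If $a=a_0$, no index is exceptional. By (5) and a union bound, with probability at least $0.98$ we have $p_n(g)\ge1$ for all non-exceptional $n$ in this range.

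Fix such $g$ and $n$, and any $h$. Suppose that $t_1<t_2$ both satisfy $p_n(g+t_ih)\le\omega$. From
$$(t_2-t_1)g=t_2(g+t_1h)-t_1(g+t_2h)$$
we obtain $t_2-t_1\le\omega(t_1+t_2)$, that is, $t_2/t_1\le(1+\omega)/(1-\omega)$. By (8), the probability that $t$ violates (10) for some non-exceptional index is at most $0.01$.

Now let $n$ be exceptional. For $k>J$ the standard deviation of $h_k$ is at least $\varphi_{a_0}(k)$. This comes from $\tilde\gamma$ for $k\le N$, and from the noise for $k>N$. Lemma 3.1(i) therefore gives $\mathbb P\{p_n(h)\ge1\}\ge1/(200n_1)$. Applying Lemma 3.1(ii) conditionally on $g$ and $t$, we get
$$\mathbb P\{p_n(g+th)\le\omega\}\le\mathbb P\{p_n(g/t+h)\le1/T\}\le(600\,n_1/T)^{1/2}.$$
The sum over at most $n_1$ indices tends to zero with $\delta$. This proves (10).

*Step 3: the indices $n>n_1$.* We have $\chi\ge\varepsilon\varphi_a$. Lemma 3.1(iii), applied conditionally on $x$, and Assumption 3.3 yield
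$$\sum_{n>n_1}\mathbb P\{\|x-R_nz\|\le1\}\le\sum_{n>n_1}\frac{2}{\varepsilon\delta S_a(n)}\le C\delta.$$

Altogether, for small $\delta$ and with probability at least $0.9$, both (7) and (10) hold and every $n>n_1$ has error larger than one. By (9), no index in $(n_0,n_1]$ is then a minimizer. All other indices have error at least $c\delta^{\kappa'}$. $\square$

**Remark 2.** The proof only uses that the chosen index satisfies $f(n_*)\le f(1)$. So the bound persists if the minimization is restricted to an initial segment of indices, even one depending on $\delta$. It does not cover functionals which are themselves changed with $\delta$, for instance through a truncation level.

## 4. Discussion and relation to previous work

### 4.1. Sufficient conditions

Assumption 3.1 follows from the framework of [3]. It also follows from the customary requirement that $f(n)$ tend to zero on exact data.

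**Lemma 4.1.** *Let $f(n)=p_n(\eta_{a_0})$ and $F(n)=(\mathbb Ef(n)^2)^{1/2}$. Each of the following conditions implies Assumption 3.1.*

(i) *$F$ is finite and has a positive minimum $F(n_\#)$. For some $r>0$ the numbers $\pi_n:=(F(n_\#)/F(n))^r$ are summable, and $\mathbb P\{f(n)<\sqrt{F(n)F(n_\#)}\}\le C\pi_n$ for large $n$.*

(ii) *We have $p_n(e_k)\to0$ as $n\to\infty$ for each $k$, no $p_n$ vanishes on all $e_k$, and $f$ almost surely attains its minimum.*

*Proof.* (i) Here $F(n)\to\infty$, so $f(n)\to\infty$ almost surely by the Borel–Cantelli lemma.

(ii) Changing finitely many coordinates of $z$ does not affect $\liminf_np_n(z)$. By Kolmogorov's zero-one law, $\liminf_nf(n)$ is almost surely a constant in $[0,\infty]$. If $p_n(e_k)>0$ and the other coordinates are fixed, then $p_n(z)=0$ for at most one value of $z_k$. Hence all $f(n)$ are almost surely positive, and the constant is at least $\min_nf(n)>0$. $\square$

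Condition (i) is contained in Assumptions 3.1, 3.2 and 3.5 of [3], taken at $x=0$ and color $a_0$. Condition (ii) covers the functionals of Example 1, unless they fail to have a minimizer at $x=0$. In that case $e(0,a_0,\delta)=\infty$.

### 4.2. Other settings

The solutions in the proof of Theorem 1 are drawn from centered Gaussian product priors. So the bounds also hold in the Bayesian setting of [3], for the class of such priors whose standard deviations satisfy (P1) and $\sum k^{2s}\gamma_k^2\le1$.

These solutions depend on $\delta$. If $f(n)$ only involves the residual of spectral cut-off, as in [3, § 5], then one solution suffices.

**Corollary 1.** *Let Assumption 3.1 and one of Assumptions 3.2 and 3.3 hold, and let $b=\infty$ and $s+a\ge1/2$. Suppose that for each $k$ we have $p_n(e_k)=0$ for all large $n$. Then every $x$ outside a meager subset of $H^s$ satisfies*
$$\limsup_{\delta\to0}\delta^{-\kappa'}e(x,a,\delta)=\infty\qquad\text{for all }\kappa'>\theta\kappa.$$

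*Proof.* Fix a rational $\kappa'>\theta\kappa$ and $i\in\mathbb N$. It suffices to show that
$$\mathcal C:=\{x\in H^s:\ e(x,a,\delta)\le i\delta^{\kappa'}\text{ for all }\delta\le1/(3i)\}$$
is closed and has empty interior.

As $s+a\ge1/2$, the map $x\mapsto\tilde x:=x/(\delta\varphi_a)$ is continuous from $H^s$ to $\ell^2$. The law of $z$ has the Cameron–Martin density $\exp(\sum\tilde x_k\zeta_k-\|\tilde x\|^2/2)$ with respect to that of $\delta\eta_a$. This density is continuous in probability as a function of $x$. By Fatou's lemma $e(\cdot,a,\delta)$ is lower semicontinuous, so $\mathcal C$ is closed.

Suppose that $\mathcal C$ contains a ball. We may take its center $x^\circ$ to be finitely supported. Choose $j$ with $p_n(x^\circ)=0$ for $n\ge j$, so that $p_n(x^\circ+z)=p_n(z)$ for these $n$. We repeat the proof of Theorem 1 for the solution $x^\circ+x$, with three changes.

- We use $p_j$ in place of $p_1$ and take $n_0\ge j$.
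- We decrease $r_0$ so that $x^\circ+x$ lies in the ball with probability $0.99$.
- In the fourth step of Lemma 3.2 we apply Lemma 3.1(iii) to each $x^\circ-R_nx^\circ+x$, $n\le n_0$, with radius $\|\gamma\|/(200n_0)$. In the fifth step we use half this radius.

Thus the supremum of $e$ over the ball is at least $c\delta^{\kappa''}$ for some $\kappa''<\kappa'$, a contradiction. $\square$

For deterministic noise the construction becomes explicit.

**Proposition 1.** *Let $b=\infty$. Let the $p_n$ be monotone, with $p_n(e_k)\to0$ for each $k$, $\inf_np_n(\varphi_{a_0})>0$ and $p_1(\varphi_{a_1})<\infty$. Suppose that each $R_n$ is defined and bounded on $\{z:|z|\le\varphi_{a_1}\}$. Then for $a\in[a_0,a_1]$ and small $\delta$ there is $x\in\mathcal M(s)$ such that the data $z=x+\delta\varphi_a$ give $\|x-R_{n_*}z\|\ge c\delta^{\theta\kappa}$.*

*Proof.* Let $c_0:=\inf_np_n(\varphi_{a_0})$ and choose $\varepsilon\in(0,1)$ with $\varepsilon p_1(\varphi_{a_1})<c_0/2$. The sequence $\psi=\min\{\varphi_{a_0},\varepsilon\varphi_{a_1}\}$ is a finite modification of $\varphi_{a_0}$. Hence $p_n(\psi)\ge c_0/2$ beyond some $n_0$. With the scales (6), define
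$$z_k:=\begin{cases}\varepsilon\Lambda\varphi_{a_1}(k),&k\le M,\\ \Lambda\varphi_{a_0}(k),&M<k\le N,\\ \delta\varphi_a(k),&k>N.\end{cases}$$
For small $\delta$ we have $\Lambda\psi\le z\le\varepsilon\Lambda\varphi_{a_1}$. Therefore $n_*\le n_0$ and $\|R_{n_*}z\|\le C\Lambda$.

Since $\delta\varphi_a\le\Lambda\varphi_{a_0}$ for $k\le N$, the element $x:=z-\delta\varphi_a$ satisfies $\|x\|_s\le Cr_0\le1$ for small $r_0$. Moreover $\|x\|\ge\Lambda(cM^{a_1}-CM^{a_0})$. As $M\to\infty$ and $\Lambda M^{a_1}\asymp\delta^{\theta\kappa}$, the claim follows. $\square$

**Remark 3.** This noise has finite norm in the data space exactly if $a<\mu$. Suppose that a scheme meets the hypotheses of Proposition 1 for all $0<a_0<a_1<\mu$. Letting $a_0\to0$ and $a=a_1\to\mu$, we see that no exponent above $(s/(s+\mu))^2$ holds uniformly on $\mathcal M(s)$ for all these noises. This is the square of the classical exponent for bounded noise of known level.

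### 4.3. Relation to previous work

The oracle inequalities in [2, 3, 4] rest on geometric decay of the bias. Kindermann and Neubauer [8] prove suboptimal rates for quasi-optimality under a noise condition, and optimal rates under an additional decay condition on the solution. Kindermann [7] develops this theory for general subadditive functionals which vanish in the limit on exact data. Lemma 4.1(ii) is modeled on that setting.

Kindermann and Raik [9] extend the rates to weakly bounded noise. They also note that power-law noise with $a>0$ satisfies their noise condition. Their rates hold for Tikhonov regularization and a fixed nonzero solution, and are optimal at the saturation index. This is consistent with our results: Theorem 1 is uniform over a class, and Tikhonov functionals do not meet the extra hypothesis of Corollary 1.

Other rules go beyond a single global minimization. Raus and Hämarik [11] choose among local minimizers. Jahn [6] treats white noise by maximizing over the minimizers of a family of truncated functionals, and proves optimality for self-similar solutions.

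The rates in these works are upper bounds. We know of no earlier lower bound on the rate that holds for a whole class of functionals, nor of an earlier determination of the threshold $b=a_0$.

## 5. A weighted residual principle

We now use spectral cut-off, $R_n=\mathsf P_{2^n}$. Let
$$\rho_m(z):=\Big(2^{-m}\sum_{k\in I_m}z_k^2/\varphi_{a_0}(k)^2\Big)^{1/2}\asymp2^{-a_0m}\|z^{(m)}\|.$$
This is the noise level one would estimate from block $m$ if the color were $a_0$. We minimize

$$p_n(z):=\Big(2-\frac1n\Big)\sup_{m\ge n}2^{-(a_1-a_0)(m-n)}\rho_m(z). \tag{11}$$

Like the residual principle of [3], this is an increasing weight times a norm of the residual. The high frequencies are damped, as in [9], instead of being truncated.

### 5.1. Analysis

Let $\bar\rho_m^2:=\mathbb E\rho_m(\eta_a)^2=2^{-m}\sum_{k\in I_m}k^{2(a-a_0)}$. The block $I_{m+1}$ consists of the numbers $2k-1$ and $2k$ with $k\in I_m$, and here $k\geq3$. Thus

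$$\bar\rho_m\asymp2^{(a-a_0)m},\qquad(5/3)^{a-a_0}\le\bar\rho_{m+1}/\bar\rho_m\le2^{a-a_0}. \tag{12}$$

In this section we use the scales (6) with $r_0=1$.

**Lemma 5.1.** *There is a random variable $W\ge1$, depending only on $\eta_a$ and having all moments finite, such that for $x\in\mathcal M(s)$ and $m\ge1$,*
$$\rho_m(\eta_a)\le W\bar\rho_m,\qquad\|\mathsf P_{2^m}\eta_a\|\le CW2^{am},$$
$$\Big|\frac{\rho_m(z)}{\delta\bar\rho_m}-1\Big|\le d_m:=C(N2^{-m})^{s+a}+W2^{-m/4}.$$

*Proof.* Let $\Delta_m:=|\rho_m(\eta_a)/\bar\rho_m-1|$. Then
$$\Delta_m\le|\rho_m(\eta_a)^2/\bar\rho_m^2-1|=\Big|\sum_{k\in I_m}c_k(\zeta_k^2-1)\Big|$$
with $0\le c_k\le C2^{-m}$. By the Marcinkiewicz–Zygmund inequality, every $L_q$-norm of $\Delta_m$, $q<\infty$, is $O(2^{-m/2})$. Hence
$$W:=1+\|\mathsf P_2\eta_a\|+\sup_m2^{m/4}\Delta_m$$
has all moments. The assertions follow from (12) and $\rho_m(x)\le C2^{-(s+a_0)m}$. $\square$

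In particular $p_n(\eta_{a_1})<\infty$ and $\liminf_np_n(\eta_{a_0})\ge2$ almost surely. So (11) is a minimization scheme, and it satisfies Assumptions 3.1–3.3.

**Theorem 2.** *Let $s>0$, $a\in[a_0,a_1]$, $b\in\mathbb R\cup\{\infty\}$ and $L\ge1$. For the scheme (11) and every $x\in\mathcal M(s)$ a minimizer exists almost surely. If $b>a_0$ or $a>a_0$, then*
$$\sup_{x\in\mathcal M(s,b,L)}e(x,a,\delta)\le C\delta^{\theta\kappa}.$$
*If $b\le a_0=a$, the bound holds with an additional factor $\log^2(1/\delta)$.*

*Proof.* We write $V$ for quantities of the form $CW^q$, which may change from line to line. They are square integrable and do not depend on $x$ or $\delta$.

We first bound $n_*$. The sequence $d_m$ decreases, so Lemma 5.1 and (12) give

$$p_j(z)\le(2-1/j)(1+d_j)\,\delta\bar\rho_j,\qquad j\ge1. \tag{13}$$

If $d_j<1$, then for $n>j$ they also give
$$p_n(z)\ge\Big(2-\frac1{j+1}\Big)(1-d_j)\,(5/3)^{a-a_0}\,\delta\bar\rho_j.$$
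The ratio of the two weights is at least $1+1/(3j^2)$. Hence $p_n(z)>p_j(z)$ for all $n>j$ as soon as $d_j\le1/(10j^2)$. If $a>a_0$, it is enough that $d_j$ be below a small constant. By the definition of $d_j$, a minimizer therefore exists and

$$2^{n_*}\le VN_*,\qquad N_*:=\begin{cases}N,&a>a_0,\\ N\log^{2/(s+a)}(1/\delta),&a=a_0.\end{cases} \tag{14}$$

So the propagated noise $\delta\|\mathsf P_{2^{n_*}}\eta_a\|$ is at most $V\delta N_*^a$. This is $V\delta^\kappa$ if $a>a_0$, and at most $V\delta^\kappa\log^2(1/\delta)$ if $a=a_0$. When $b>a_0$ we have $\theta<1$, and the logarithm is absorbed in $\delta^{\theta\kappa}$.

We turn to the bias. Taking in (13) the first $j\geq1$ with $2^j\ge N$, we find $p_{n_*}(z)\le V\Lambda$. By (12) and (14) we also have $\delta\bar\rho_{n_*}\le V\Lambda$. No logarithm appears here, because $N_*^{a-a_0}=N^{a-a_0}$ in both cases. For $m\ge n_*$ it follows that
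$$\rho_m(x)\le\rho_m(z)+\delta W\bar\rho_m\le V\Lambda\,2^{(a_1-a_0)(m-n_*)},$$
that is,
$$\|x^{(m)}\|\le V\Lambda\,2^{a_0n_*+a_1(m-n_*)}.$$
If $b<\infty$, the case $m=n_*$ and the block condition give in addition
$$\|x^{(m)}\|\le V\Lambda\,2^{a_0n_*+b(m-n_*)}.$$
Together these show that $\|x^{(m)}\|\le V\Lambda2^{\beta m}$ for all $m\ge n_*$. We use this for $2^m\le M$, and $\|x\|_s\le1$ for the remaining blocks. This yields
$$\|x-\mathsf P_{2^{n_*}}x\|\le V\Lambda M^\beta+M^{-s}\le VM^{-s}=V\delta^{\theta\kappa}.$$
Taking second moments completes the proof. $\square$

### 5.2. The role of Assumption 3.1

The loss in Theorem 1 is not caused by a lack of information in the data. To see this, we write a rule in the spirit of [11] as a global minimization. With $q:=2^{a_0/2}$ let

$$\tilde p_n(z):=\sum_{m\ge1}2^{-a_1m}\max\big\{q\,\rho_{m+1}(z),\ \mathbf 1_{m\ge n}\,\rho_m(z)\big\}. \tag{15}$$

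**Proposition 2.** *Spectral cut-off with (15) is a minimization scheme which obeys Assumptions 3.2 and 3.3. For all $s>0$ and $a\in[a_0,a_1]$ it satisfies $\sup_{x\in\mathcal M(s)}e(x,a,\delta)\le C\delta^\kappa$. Hence Assumption 3.1 cannot be omitted from Theorem 1.*

*Proof.* The $\tilde p_n$ are monotone seminorms, and they are finite on the data by Lemma 5.1. The difference $\tilde p_n(z)-\tilde p_{n+1}(z)$ is a positive multiple of $(\rho_n(z)-q\rho_{n+1}(z))_+$. So $n_*$ is the first index from which on $\rho_m(z)\le q\rho_{m+1}(z)$.

By Lemma 5.1 there is a $j$ with $N\le2^j\le VN$, $d_j<1$ and $(1+d_j)/(1-d_j)\le q$. Then $n_*\le j$, and $\rho_m(z)\le q^{j-m}\rho_j(z)$ for $n_*\le m\le j$. Summing a geometric series, we get
$$\|\mathsf P_{2^j}z-\mathsf P_{2^{n_*}}z\|\le C2^{a_0j}\rho_j(z)\le C\delta2^{aj}.$$
Finally $\|x-\mathsf P_{2^j}z\|\le2^{-sj}+CW\delta2^{aj}$, so the error is at most $V\delta^\kappa$. $\square$

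## Conclusion

In the power-law model with unknown color, the optimal exponent can be kept when the geometric bias decay of [3] is relaxed to block growth as fast as that of the smoothest admissible noise. Beyond this point, every seminorm scheme which obeys Assumption 3.1 and one of Assumptions 3.2 and 3.3 loses at least the factor $\theta$ in its uniform convergence exponent. The weighted residual principle (11) loses exactly this factor.

To do better, a rule has to leave this class. The functional (15) does so: it does not tend to zero on general exact data, and it stays bounded on pure noise.

## References

[1] A. Bakushinsky. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *Comput. Maths. Math. Phys.*, 24(4):181–182, 1984.

[2] F. Bauer and S. Kindermann. The quasi-optimality criterion for classical inverse problems. *Inverse Problems*, 24(3):035002, 2008.

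[3] F. Bauer and P. Mathé. Parameter choice methods using minimization schemes. WIAS Preprint 1474, Berlin, 2009.

[4] F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, 24(5):055009, 2008.

[5] L. Cavalier. Nonparametric statistical inverse problems. *Inverse Problems*, 24(3):034004, 2008.

[6] T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997, 2022.

[7] S. Kindermann. Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems. *Electron. Trans. Numer. Anal.*, 38:233–257, 2011.

[8] S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging*, 2(2):291–299, 2008.

[9] S. Kindermann and K. Raik. Heuristic parameter choice rules for Tikhonov regularisation with weakly bounded noise. arXiv:1809.06108, 2018.

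[10] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27(4):1922–1938, 1999.

[11] T. Raus and U. Hämarik. Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function. arXiv:1708.02149, 2017.
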